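# Fixed and Adaptive Frequency Grids for Principal Component Analysis of High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many frequencies are needed when the principal subspaces of a spectral density matrix are computed on a grid and then interpolated. We assume exponentially decaying cross-covariances, a fixed number of components and a normalized eigengap $\delta\le 10^{-3}$. We allow any deterministic reconstruction from the subspaces at the grid points. For a uniform error $\varepsilon\le\delta$, the optimal grid size is of order $\delta^{-1}\log(1/\varepsilon)$ if the grid is fixed in advance, and of order $\delta^{-1/2}\log(1/\varepsilon)$ if it is chosen adaptively. The lower bounds require a sparsity level at least proportional to the grid size. They hold for noiseless subspaces of real Gaussian 1-dependent series. The upper bounds are dimension free, tolerate noise and are attained by a bisection algorithm.

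## 1 Introduction

The best linear compression of a stationary time series to $q$ dimensions is determined by the $q$ leading eigenvectors of its spectral density matrix at every frequency (Brillinger, 1969). In high dimensions each frequency calls for an expensive eigenvector computation, so only finitely many can be visited. Lu et al. (2016) solve sparse eigenvector problems on an equispaced grid and join the solutions by cosine interpolation. With $T$ observations, dimension $d$ and sparsity $s^*$, they aim at the accuracy
$$\xi_T=(\log T)^{3/2}\sqrt{s^*\log d/T}$$
and use a grid of size proportional to $1/\xi_T$. Namdari et al. (2024) solve one problem at every Fourier frequency. We ask how small the grid can be.

Earlier work on this question follows two lines. The first gives upper bounds. If the eigengap is $\delta$, the principal projector is analytic in a strip of width proportional to $\delta$ (Kato, 1995), so interpolation from $N$ points converges like $e^{-c\delta N}$. Related convergence results are proved by Sirković and Kressner (2016) and Hrobat and Nakatsukasa (2026) for the span of computed eigenvectors, and by Zhang (2026) for transported bases. Sirković and Kressner (2016) and Manucci et al. (2024) also select points greedily, using the matrices themselves. In quantum computing, Chiang et al. (2014) show that a path of ground states has length $O(\delta^{-1/2})$. We use the same bound on the total curvature of the extreme eigenvalue as they do, although a bound on length alone does not give an exponential rate.

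The second line gives lower bounds. Simchowitz et al. (2018) bound the cost of the eigenvectors of a single matrix. For balls of analytic functions, lower bounds come from Blaschke products (Fisher and Micchelli, 1980), and adaptive sampling cannot improve the rate (Novak, 1996). Curves of leading eigenvectors do not fill such a ball, and we will see that they behave differently. We are not aware of earlier lower bounds on the grid size with the correct dependence on the eigengap.

This paper makes three contributions. First, we show that a deterministic procedure using the principal subspaces at $N$ frequencies has worst-case error at least $\frac13e^{-C\sqrt\delta N}$. Second, we show that this bound rises to $\frac13e^{-C\delta N}$ if the frequencies are fixed in advance, however the subspaces are combined. Both results assume $\delta\le10^{-3}$ and $s^*\ge q+N+6\delta^{-1/2}$. Third, we give an adaptive algorithm that reaches error $\varepsilon$ with $O(\sqrt{q/\delta}\,\log(q/(\delta\varepsilon)))$ frequencies when the cross-covariances decay exponentially. For fixed $q$, this improves the exponent $\delta N$ of perturbation theory to the optimal order $\sqrt\delta N$.

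### 1.1 Notation System

We write $A^\dagger$ for the conjugate transpose, $\|A\|_2$ and $\|A\|_{\mathrm F}$ for the spectral and Frobenius norms, and $[A,B]=AB-BA$. The eigenvalues $\lambda_j(A)$ of a Hermitian matrix are listed in decreasing order. The distance between two orthogonal projectors is $D(P,Q)=\|P-Q\|_{\mathrm F}$. The positive constants $c$ and $C$ may change from line to line.

### 1.2 Paper Organization

Section 2 describes the model and the procedures under study. Section 3 states the lower bounds. Section 4 presents the algorithm and the optimal grid sizes. The proofs are in Appendices A and B.

## 2 Background

Let $\{X_t\}_{t\in\mathbb Z}$ be a centered stationary series in $\mathbb C^d$. Write $R_t=\mathbb E[X_tX_0^\dagger]$ and $S(\omega)=\sum_tR_te^{-i2\pi\omega t}$. Let $\Pi(\omega)$ be the projector onto the $q$ leading eigenvectors of $S(\omega)$.

**Assumption 1.** For all $\omega$ we have $0\preceq S(\omega)\preceq I$ and $\lambda_q(S(\omega))-\lambda_{q+1}(S(\omega))\ge\delta$. The ranges of all the $\Pi(\omega)$ are supported within one set of $s^*\le d$ coordinates.

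**Assumption 2.** For a constant $\kappa\ge2$ and all $t$, we have $\|R_t\|_2\le\kappa e^{-|t|/\kappa}$.

Let $\mathcal S$ be the class of spectral densities satisfying both assumptions. Let $\mathcal G\subset\mathcal S$ consist of those of the form $R_0+2\cos(2\pi\omega)R_1$ with $R_0$ and $R_1$ real and symmetric.

Every $S\in\mathcal S$ extends analytically to the strip $|\operatorname{Im}z|\le\sigma:=1/(4\pi\kappa)$. On this strip,
$$\|S(z)\|_2\le\Lambda,\qquad\|S''(z)\|_2\le\Lambda,\tag{2.1}$$
where $\Lambda\ge1$ depends only on $\kappa$.

**Remark 2.1.** After rescaling, the mixing and tail conditions of Lu et al. (2016) imply Assumption 2, by their Lemma C.2. Conversely, each member of $\mathcal G$ is the spectral density of a real Gaussian 1-dependent series. Such a series satisfies their Assumptions 2–4 with $c_1=\log4$, $c_2=1/4$, $\gamma_2=2$ and any $\gamma_1\ge1$.

### 2.1 Losses and Procedures

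For a measurable family $\widehat\Pi(\omega)$ of rank $q$ projectors, define the uniform error and the excess compression error by
$$\mathcal L(\widehat\Pi,S)=\sup_\omega D(\widehat\Pi(\omega),\Pi(\omega)),\qquad\mathcal E(\widehat\Pi,S)=\int_0^1\operatorname{tr}\big[(\Pi(\omega)-\widehat\Pi(\omega))S(\omega)\big]d\omega.$$
The second quantity is the mean squared reconstruction error of the filter $\widehat\Pi$, minus the optimal one. Restricting to projectors loses nothing, since a transfer function of rank at most $q$ does no better than a rank $q$ projector whose range contains its range.

Let $P$ be a rank $q$ projector, written in an eigenbasis of $S(\omega)$. Then $\sum_{j\le q}(1-P_{jj})=\sum_{j>q}P_{jj}=D(P,\Pi)^2/2$, and therefore
$$\tfrac\delta2D(P,\Pi)^2\le\operatorname{tr}[(\Pi-P)S]\le\tfrac12D(P,\Pi)^2.\tag{2.2}$$

**Definition 2.1.** A *procedure with $N$ frequencies* is a deterministic rule that selects $\omega_1,\dots,\omega_N$, receives the *snapshots* $\Pi(\omega_j)$, and returns a family $\widehat\Pi$. It may depend on $d,s^*,q,\delta,\kappa$, and its computation is unrestricted. It uses a *fixed grid* if the frequencies do not depend on the snapshots. In an *adaptive* procedure, $\omega_j$ may depend on the first $j-1$ snapshots.

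## 3 Lower Bounds for the Number of Frequencies

We first show what no reconstruction can achieve, even from exact snapshots.

**Theorem 3.1.** There is a universal constant $C$ with the following property. Suppose that $\delta\le10^{-3}$ and $d\ge s^*\ge q+N+6\delta^{-1/2}$.

(i) Every adaptive procedure with $N$ frequencies satisfies
$$\sup_{S\in\mathcal G}\mathcal L(\widehat\Pi,S)\ge\tfrac13e^{-C\sqrt\delta N},\qquad\sup_{S\in\mathcal G}\mathcal E(\widehat\Pi,S)\ge\delta^3e^{-C\sqrt\delta N}.$$

(ii) Every procedure with a fixed grid of $N$ frequencies satisfies
$$\sup_{S\in\mathcal G}\mathcal L(\widehat\Pi,S)\ge\tfrac13e^{-C\delta N},\qquad\sup_{S\in\mathcal G}\mathcal E(\widehat\Pi,S)\ge\delta^3e^{-C\delta N}.$$

**Remark 3.1.** The natural attempt at (ii) is to hide a near crossing of two eigenvalues between grid points. This fails for exact snapshots. For a real $2\times2$ matrix that is affine in a parameter, the tangent of twice the eigenvector's angle is a Möbius function of the parameter. Three distant snapshots therefore locate a near crossing, however narrow it is.

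Our example surrounds one frequency with a tensor product of factors, one for each dyadic distance. The $k$-th factor makes the snapshots at distance about $2^k\delta$ almost uninformative. It uses only a share of order $(k+1)^22^{-k}$ of the norm of $S$.

**Remark 3.2.** The proof gives two extensions. Both parts remain true if each snapshot includes the $q$ leading eigenvalues. Also, the uniform bound in (ii) applies to reduced basis methods, which know $S$ completely but return subspaces of the span of the snapshots on a fixed grid.

## 4 Adaptive Interpolation

This section gives an algorithm that attains both exponents of Theorem 3.1 for fixed $q$. We allow the algorithm to receive noisy snapshots, namely Hermitian matrices $\widetilde\Pi_j$ with
$$\|\widetilde\Pi_j-\Pi(\omega_j)\|_{\mathrm F}\le\eta.\tag{4.1}$$

### 4.1 Bisection Algorithm

The algorithm fits a polynomial on each interval and splits the interval if the fit is poor. This scheme is classical (Birman and Solomjak, 1967; Pachón et al., 2010). What needs proof is that the test cannot be fooled and that few intervals are split.

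---

**Algorithm 1** Bisection of the frequency domain

**Input:** tolerance $\eta$ and number $n_0$ of initial intervals.

1. Set $m=\lceil\log_2(6q\Lambda/\eta)\rceil$. Divide $[0,1]$ into $n_0$ equal intervals and put them in a queue.
2. Remove an interval $J=[a-r,a+r]$ from the queue. Request snapshots at the nodes $\omega_j=a+r\cos\big((2j-1)\pi/(8m)\big)$, $1\le j\le4m$.
3. Find a polynomial $P$ of degree at most $m$, with Hermitian coefficients, that minimizes $\max_j\|P(\omega_j)-\widetilde\Pi_j\|_{\mathrm F}$.
4. If the minimum is at most $2\eta$, accept $J$, and for $\omega\in J$ let $\widehat\Pi(\omega)$ project onto the $q$ leading eigenvectors of $P(\omega)$. Otherwise put both halves of $J$ in the queue.
5. Repeat steps 2–4 until the queue is empty.

**Output:** $\widehat\Pi$.

---

**Remark 4.1.** We interpolate projectors because chained eigenvectors accumulate a geometric phase (Berry, 1984). Let $X_t=(e_t,e_{t-1})^T/\sqrt2$, where $e_t$ is standard white noise. Then $S(\omega)=v(\omega)v(\omega)^\dagger$ with $v(\omega)=(e^{i\pi\omega},e^{-i\pi\omega})^T/\sqrt2$.

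Run the chained power iterations of Lu et al. (2016) on the exact matrices, with $N\ge3$ and with normalization by positive scalars. Since $v(\omega)^\dagger v(\omega')=\cos\pi(\omega-\omega')$, they return $v(k/N)$ up to a common phase. If the grid is closed periodically, the last cell joins $-v(-1/N)$ to $v(0)$. At its midpoint, cosine interpolation gives the average of these vectors, which is orthogonal to the true eigenvector $v(-1/(2N))$. Under these conventions the uniform error does not vanish as $N\to\infty$.

### 4.2 Theoretical Results

**Theorem 4.1.** Let $S\in\mathcal S$, and suppose that every requested snapshot satisfies (4.1). The following hold with $C$ depending only on $\kappa$.

(i) If $0<\eta\le\delta/30$ and $n_0=\lceil8/\sigma\rceil$, then Algorithm 1 requests at most $C\sqrt{q/\delta}\,\log(q/\eta)$ frequencies, and $\mathcal L(\widehat\Pi,S)\le27\eta/\delta$.

(ii) If $0<\eta\le1/30$ and $n_0=\lceil\max\{8/\sigma,\,64q\Lambda/\delta\}\rceil$, then no interval is split. The algorithm uses a fixed grid of at most $C(q/\delta)\log(q/\eta)$ frequencies, and $\mathcal L(\widehat\Pi,S)\le14\eta$.

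Part (ii) recovers the classical dependence on $\delta$. The gain in (i) has a simple source. The sum of the $q$ leading eigenvalues is periodic and its second derivative is bounded below, so its total curvature is bounded. A singularity of $\Pi$ at distance $h$ from the real axis uses up curvature of order $\delta/h$. Hence narrow features cannot occur everywhere.

Let $N_{\rm fix}(\varepsilon)$ and $N_{\rm ad}(\varepsilon)$ be the least numbers of frequencies with which a fixed grid procedure and an adaptive procedure, respectively, can guarantee $\mathcal L\le\varepsilon$ on $\mathcal S$.

**Corollary 4.2.** Fix $q$ and $\kappa$, and let $\delta\le10^{-3}$. With all constants depending only on $q$ and $\kappa$,
$$N_{\rm fix}(\varepsilon)\asymp\frac{\log(1/\varepsilon)}{\delta}\qquad\text{if }\varepsilon\le\tfrac1{10}\text{ and }s^*\ge C\delta^{-1}\log(1/\varepsilon),$$
$$N_{\rm ad}(\varepsilon)\asymp\frac{\log(1/\varepsilon)}{\sqrt\delta}\qquad\text{if }\varepsilon\le\delta\text{ and }s^*\ge C\delta^{-1/2}\log(1/\varepsilon).$$
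If also $\varepsilon\le\delta^4$, the same statements hold for the guarantee $\mathcal E\le\varepsilon$.

**Remark 4.2.** Consider the setting of Lu et al. (2016) with $q$ and $\delta$ fixed and $\xi_T\to0$. Suppose that a single-frequency estimator has error $O(\xi_T)$ at all the requested frequencies. By Theorem 4.1, $O(\log(1/\xi_T))$ calls to it give error $O(\xi_T)$ at every frequency, compared with a grid of order $1/\xi_T$ in that paper. Under the conditions of Corollary 4.2, this number cannot be reduced even with exact snapshots.

We do not determine the optimal dependence on $q$. For $\varepsilon>\delta$, our adaptive bounds may differ by a factor of order $\log(1/\delta)$.

## A Proof for Theorem 3.1

We first construct a family of operators whose leading eigenvector is hard to predict from other leading eigenvectors. We then turn such families into spectral densities.

### A.1 The Basic Family

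For $0<\beta\le1$, define
$$b_\beta(z)=\prod_{l\in\mathbb Z}\tanh^2\frac{\pi(z-2\pi l)}{4\beta},\qquad G_\beta(\theta)=-\log b_\beta(\theta)\quad(\theta\in\mathbb R).$$
The product converges locally uniformly on $|\operatorname{Im}z|<2\beta$. It is $2\pi$-periodic, vanishes at $0$, and has modulus at most one on $|\operatorname{Im}z|\le\beta$. Using $\int_0^\infty\log\coth y\,dy=\pi^2/8$ and $\log\coth y\le2/(e^{2y}-1)$, we obtain
$$\int_{-\pi}^{\pi}G_\beta=2\pi\beta,\qquad G_\beta(\theta)\le Ce^{-1/\beta}\quad\text{for }\pi/4\le|\theta|\le\pi.\tag{A.1}$$

**Lemma A.1.** For $0<\beta\le1$ there are symmetric operators $A_\beta,B_\beta$ on a real Hilbert space with the following properties.

(a) For every $\theta$, the operator $\cos\theta\,A_\beta+\sin\theta\,B_\beta$ has norm one. It has a simple eigenvalue $1$ with unit eigenvector $u_\beta(\theta)$, and the rest of its spectrum is at most $1-\beta^2/3$.

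(b) For all $\theta_0,\theta_1,\dots,\theta_N$,
$$\operatorname{dist}\big(u_\beta(\theta_0),\operatorname{span}\{u_\beta(\theta_j):1\le j\le N\}\big)\ge\exp\Big(-\frac{\beta^2}4-\sum_{j=1}^NG_\beta(\theta_j-\theta_0)\Big).$$

*Proof.* We start from the commutation method for inserting an eigenvalue into the free Jacobi operator (Gesztesy and Teschl, 1996). For $n\in\mathbb Z$ put
$$c_n=\cosh\beta n,\qquad\rho_n=c_{n+1}/c_n,\qquad\nu_n=\rho_n+\rho_n^{-1}\in[2,2\cosh\beta].$$
Define operators on $\ell^2(\mathbb Z)$ by
$$(F^0_\theta y)_n=\rho_n^{1/2}y_n-e^{i\theta}\rho_{n-1}^{-1/2}y_{n-1},\qquad F_\theta=F_\theta^0\operatorname{diag}(\nu_n^{-1/2}).$$
The operator $F_\theta^0F_\theta^{0\dagger}$ is tridiagonal. Its diagonal entries are $\rho_n+\rho_{n-1}^{-1}=2\cosh\beta$, and its off-diagonal entries have modulus one. Hence
$$F_\theta F_\theta^\dagger\succeq\frac{2\cosh\beta-2}{2\cosh\beta}I\succeq\frac{\beta^2}3I.$$
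The nonzero spectrum of $F_\theta^\dagger F_\theta$ is therefore at least $\beta^2/3$. Its kernel is spanned by
$$y(\theta)=(w_ne^{in\theta})_{n\in\mathbb Z},\qquad w_n^2=\nu_n/(c_nc_{n+1}).$$

The columns of $F_\theta$ have unit norm. Thus $T_\theta=I-F_\theta^\dagger F_\theta$ acts by
$$(T_\theta y)_n=e^{i\theta}a_ny_{n-1}+e^{-i\theta}a_{n+1}y_{n+1},\qquad a_n=\Big(\frac{\rho_n}{\rho_{n-1}\nu_n\nu_{n-1}}\Big)^{1/2}.$$
It has the form $\cos\theta\,A_\beta+\sin\theta\,B_\beta$. Its norm is one because $T_\theta\preceq I$ and $-T_\theta=T_{\theta+\pi}\preceq I$.

Since $a_{-n}=a_n$, the operator $T_\theta$ preserves the real Hilbert space $\{y:y_{-1-n}=\overline{y_n}\text{ for all }n\}$. Since $w_{-1-n}=w_n$, this space contains $u_\beta(\theta)=e^{i\theta/2}y(\theta)/\|w\|_2$. This proves (a).

For a $2\pi$-periodic function $\psi(z)=\sum_n\psi_ne^{inz}$ that is analytic on $|\operatorname{Im}z|<2\beta$, put $\|\psi\|_*^2=\sum_n|\psi_n|^2c_nc_{n+1}$. We have
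$$4c_nc_{n+1}=e^{\beta}e^{2\beta n}+e^{-\beta}e^{-2\beta n}+2\cosh\beta.$$
By Parseval's identity, $\|\psi\|_*^2$ is a positive combination of the mean squares of $\psi$ on the lines $\operatorname{Im}z\in\{-\beta,0,\beta\}$. Multiplication by a real translate of $b_\beta$ therefore does not increase this norm.

Now take
$$\varphi(z)=\sum_nw_n^2e^{in(z-\theta_0)},\qquad\psi(z)=\varphi(z)\prod_{j=1}^Nb_\beta(z-\theta_j),\qquad v_n=\overline{\psi_n}/w_n.$$
Then
$$\|v\|_2^2\le\tfrac12\|\psi\|_*^2\le\tfrac12\|\varphi\|_*^2=\tfrac12\sum_nw_n^2\nu_n\le\|w\|_2^2\cosh\beta.$$
Moreover $v^\dagger y(\theta)=\psi(\theta)$. This vanishes at $\theta_1,\dots,\theta_N$, and at $\theta_0$ it equals $\|w\|_2^2\exp(-\sum_jG_\beta(\theta_j-\theta_0))$. Part (b) follows from the Cauchy–Schwarz inequality and $\cosh\beta\le e^{\beta^2/2}$. □

In particular, for real $t$ the operator $A_\beta+tB_\beta$ has norm $\sqrt{1+t^2}$, leading eigenvector $u_\beta(\arctan t)$ and eigengap at least $\beta^2/3$.

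### A.2 From Operators to Spectral Densities

Consider a family $M(x)=M_0+xM_1$ of bounded symmetric operators on a real Hilbert space. We call it *admissible* if the following hold for all $|x|\le1$:

- $\|M(x)\|_2\le1/4$;
- the top of the spectrum is a simple eigenvalue $\lambda(x)$, with unit eigenvector $u(x)$;
- the rest of the spectrum is at most $\lambda(x)-2\delta$.

**Lemma A.2.** Assume the conditions of Theorem 3.1. Let $M$ be admissible and $x_0,\dots,x_N\in[-1,1]$. Put
$$E=\operatorname{span}\{u(x_1),\dots,u(x_N)\},\qquad\tau=\operatorname{dist}(u(x_0),E),$$
and let $\iota:E\to\mathbb R^N\subset\mathbb R^{d-q+1}$ be a linear isometry. Then there are $S_1,S_2\in\mathcal G$ with the following properties.

(a) Whenever $\cos2\pi\omega=x_j$ with $j\ge1$, both have the principal projector $I_{q-1}\oplus(\iota u(x_j))(\iota u(x_j))^T$.

(b) Every $\widehat\Pi$ satisfies $\max_l\mathcal L(\widehat\Pi,S_l)\ge\tau/\sqrt2$ and $\max_l\mathcal E(\widehat\Pi,S_l)\ge\delta^2\tau^3/50$.

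*Proof.* We first reduce the dimension. The function $\lambda$ is smooth and convex, with $|\lambda'|\le\|M_1\|_2\le1/4$. Its tangent line at $y$ is $x\mapsto\langle u(y),M(x)u(y)\rangle$.

Starting from $-1$, mark a point each time $x+\lambda'(x)$ has increased by $\sqrt\delta$. This marks at most $2.5\delta^{-1/2}+1$ points of $[-1,1]$. If $y$ is the last marked point with $y\le x$, then
$$\lambda(x)-\langle u(y),M(x)u(y)\rangle\le(x-y)(\lambda'(x)-\lambda'(y))\le\delta.\tag{A.2}$$

Let $V$ be the span of $E$, $u(x_0)$ and the vectors $u(y)$ at the marked points. Write $V=E\oplus E'$ orthogonally, so that $\dim E'\le3\delta^{-1/2}$. Let $M_V(x)$ be the compression of $M(x)$ to $V$. Its largest eigenvalue is at least $\lambda(x)-\delta$ by (A.2). Its other eigenvalues are at most $\lambda(x)-2\delta$ by the min-max principle. At each of $x_0,\dots,x_N$ its leading eigenvector is exactly $u(x_j)$, because that vector lies in $V$.

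Extend $\iota$ to two isometries $\iota_1,\iota_2:V\to\mathbb R^{s^*-q+1}\subset\mathbb R^{d-q+1}$ with $\iota_1E'\perp\iota_2E'$. The condition on $s^*$ leaves room for this. Define
$$S_l(\omega)=I_{q-1}\oplus\iota_l\big(M_V(\cos2\pi\omega)+\tfrac12I\big)\iota_l^T,\qquad l=1,2.$$
The eigenvalues of $M_V+I/2$ lie in $[1/4,3/4]$. Hence $S_l\in\mathcal G$, and (a) holds.

Let $\Pi_1,\Pi_2$ be the principal projectors, and choose $\omega_0$ with $\cos2\pi\omega_0=x_0$. Since $\langle\iota_1u(x_0),\iota_2u(x_0)\rangle=1-\tau^2$, we have
$$D(\Pi_1(\omega_0),\Pi_2(\omega_0))^2=2-2(1-\tau^2)^2\ge2\tau^2.$$
The triangle inequality gives the first claim of (b).

The formula for the derivative of a simple eigenvector of $M_V$ gives $\|\Pi_l'\|_{\mathrm F}\le\sqrt2\|S_l'\|_2/\delta\le2.5/\delta$. Thus $D(\Pi_1,\Pi_2)\ge\tau$ whenever $|\omega-\omega_0|\le0.08\,\delta\tau$. By (2.2),
$$\mathcal E(\widehat\Pi,S_1)+\mathcal E(\widehat\Pi,S_2)\ge\frac\delta4\int_0^1D(\Pi_1,\Pi_2)^2d\omega\ge\frac{\delta^2\tau^3}{25}.$$
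This gives the second claim. □

If $\tau\ge\frac12e^{-p}$, the two bounds in (b) are at least $\frac13e^{-p}$ and $\delta^3e^{-3p}$. It remains to obtain such a $\tau$ with $p=C\sqrt\delta N$ in part (i) and $p=C\delta N$ in part (ii).

### A.3 Proof for Part (i)

Take $\beta=6\sqrt\delta$ and $M(x)=(A_\beta+xB_\beta)/6$. This family is admissible by Lemma A.1, and $u(x)=u_\beta(\arctan x)$.

We answer the requests of the procedure as follows. When it selects $\omega_j$, put $x_j=\cos2\pi\omega_j$ and extend $\iota$ to $\operatorname{span}\{u(x_1),\dots,u(x_j)\}$ by the Gram–Schmidt process. Return the projector in Lemma A.2(a).

After $N$ requests, put $\theta_j=\arctan x_j$. By (A.1), the average of $\sum_jG_\beta(\theta_j-\theta_0)$ over $|\theta_0|\le\pi/4$ is at most $4\beta N$. Choose a $\theta_0$ at which the sum is at most this value, and put $x_0=\tan\theta_0$. Lemma A.1(b) gives $\tau\ge\frac12e^{-24\sqrt\delta N}$.

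Both spectral densities of Lemma A.2 agree with all our answers. The procedure therefore makes the same requests and returns the same $\widehat\Pi$ for both, and Lemma A.2(b) applies. □

### A.4 Proof for Part (ii)

The points $x_j=\cos2\pi\omega_j$ are now known in advance. Put
$$h_k=1000\,\delta\,2^k,\qquad\beta_k=\frac1{k+1},\qquad0\le k\le k_*,$$
where $k_*$ is the largest $k$ with $h_k\le2$. Partition $[-2,2]$ into the shell $J_0=\{|t|<2h_0\}$ and the shells $J_k=\{h_k\le|t|<2h_k\}$ for $1\le k\le k_*$. Define
$$g(t)=G_{\beta_k}\big(\arctan(t/h_k)\big)\quad\text{for }t\in J_k.$$
On $J_0$, the substitution $t=h_0\tan\theta$ has $dt\le5h_0\,d\theta$. On the other shells, $|\arctan(t/h_k)|\ge\pi/4$. Hence (A.1) gives
$$\int_{-2}^2g\le10\pi h_0+C\sum_{k\ge1}2^kh_0e^{-k}\le C\delta.$$
By averaging over $[-1,1]$, we find a point $x_0$ with $\sum_jg(x_j-x_0)\le C\delta N$.

For each $k$ define
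$$M^{(k)}(x)=6\delta(k+1)^2\Big(A_{\beta_k}+\frac{x-x_0}{h_k}B_{\beta_k}\Big).$$
This operator has eigengap at least $2\delta$ and leading eigenvector $u^{(k)}(x)=u_{\beta_k}(\arctan((x-x_0)/h_k))$. For $|x|\le1$ its norm is at most $18\delta(k+1)^2/h_k$.

On the tensor product of the $k_*+1$ spaces, let
$$M(x)=\sum_{k=0}^{k_*}I\otimes\cdots\otimes M^{(k)}(x)\otimes\cdots\otimes I.$$
Its leading eigenvector is $u(x)=\bigotimes_ku^{(k)}(x)$, and its eigengap is at least $2\delta$. Since $\sum_{k\ge0}(k+1)^22^{-k}=12$, its norm is at most $216/1000$. Thus $M$ is admissible.

Let $\mathcal J_k=\{j\ge1:x_j-x_0\in J_k\}$. By Lemma A.1(b), there is a unit vector $v_k$ that is orthogonal to $u^{(k)}(x_j)$ for all $j\in\mathcal J_k$ and satisfies
$$\langle v_k,u^{(k)}(x_0)\rangle\ge\exp\Big(-\frac{\beta_k^2}4-\sum_{j\in\mathcal J_k}g(x_j-x_0)\Big).$$
Every index $j\ge1$ belongs to some $\mathcal J_k$, so the unit vector $v=\bigotimes_kv_k$ is orthogonal to all of $u(x_1),\dots,u(x_N)$. Therefore
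$$\tau\ge\langle v,u(x_0)\rangle\ge e^{-\pi^2/24}e^{-C\delta N}\ge\tfrac12e^{-C\delta N}.$$
Lemma A.2, with any choice of $\iota$, completes the proof. □

## B Proofs for Theorem 4.1 and Corollary 4.2

Let $f(\omega)=\sum_{j\le q}\lambda_j(S(\omega))$. Because of the eigengap, $f$ and $\Pi$ are real analytic. For any $a$ we have $f(\omega)\ge\operatorname{tr}[\Pi(a)S(\omega)]$, with equality at $\omega=a$. Hence $f''(a)\ge-q\Lambda$. Define a periodic measure by $d\mu=(f''+2q\Lambda)\,d\omega$. It satisfies
$$d\mu\ge q\Lambda\,d\omega,\qquad\mu([0,1])=2q\Lambda.\tag{B.1}$$

### B.1 Analyticity Where the Curvature Is Small

**Lemma B.1.** Suppose that $0<h\le\sigma$ and $h\,\mu([a-h,a+h])\le\delta/4$. Then $\Pi$ extends analytically to the disc $|z-a|\le h/8$, and $\|\Pi(z)\|_{\mathrm F}\le6q$ there.

*Proof.* For a $d\times d$ matrix $Z$, let $Z^{[q]}$ act on the exterior power $\bigwedge^q\mathbb C^d$ by
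$$v_1\wedge\dots\wedge v_q\mapsto\sum_jv_1\wedge\dots\wedge Zv_j\wedge\dots\wedge v_q.$$
The map $Z\mapsto Z^{[q]}$ is linear, and $\|Z^{[q]}\|_2\le q\|Z\|_2$. The eigenvalues of $S(\omega)^{[q]}$ are the sums of $q$ eigenvalues of $S(\omega)$ with distinct indices. Its largest eigenvalue $f(\omega)$ is therefore simple, with gap at least $\delta$. The corresponding rank one projector $\mathcal P(\omega)$ satisfies
$$\operatorname{tr}[\mathcal P(\omega)Z^{[q]}]=\operatorname{tr}[\Pi(\omega)Z]\quad\text{for all }Z.\tag{B.2}$$

For $|z|\le h$, expand
$$H(z):=S(a+z)^{[q]}-\big(f(a)+zf'(a)\big)I=H_0+zH_1+R(z).$$
By (2.1), (B.1) and the hypothesis,
$$\|R(z)\|_2\le\frac{q\Lambda|z|^2}2\le\frac{\delta|z|^2}{16h^2}.$$
The largest eigenvalue of $H(\pm h)$ is
$$\int_0^h(h-t)f''(a\pm t)\,dt\le h\,\mu([a-h,a+h])\le\delta/4.$$
Put $K=(\frac\delta2I-H_0)^{1/2}$, so that $K^2\succeq\frac\delta2I$. The last two displays give $\pm hH_1\preceq K^2$, which means that $\|K^{-1}H_1K^{-1}\|_2\le1/h$. For $|z|\le h/8$ it follows that
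$$\|K^{-1}(H(z)-H_0)K^{-1}\|_2\le\tfrac18+\tfrac1{512}<\tfrac16.$$

The spectrum of $-H_0$ lies in $\{0\}\cup[\delta,\infty)$. For $|\zeta|=\delta/2$ we thus have $\|K(\zeta-H_0)^{-1}K\|_2\le3$. A Neumann series gives $\|K(\zeta-H(z))^{-1}K\|_2\le6$, and so $\|(\zeta-H(z))^{-1}\|_2\le12/\delta$.

Consequently the Riesz projector
$$\frac1{2\pi i}\oint_{|\zeta|=\delta/2}(\zeta-H(z))^{-1}d\zeta$$
is analytic for $|z|\le h/8$. It has rank one and norm at most $6$. It equals $\mathcal P(a+z)$ for small real $z$, and hence for all real $|z|\le h/8$ by the identity theorem. Formula (B.2) now extends $\Pi$ to the disc, with $|\operatorname{tr}[\Pi(a+z)Z]|\le6q\|Z\|_{\mathrm F}$. □

### B.2 Validity of the Test

We use an inequality of Ehlich and Zeller (1964). If a real polynomial has degree $k<n$, its maximum modulus on an interval is at most $1/\cos(\pi k/(2n))$ times its maximum modulus at the $n$ Chebyshev nodes. Applying real linear functionals, we obtain
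$$\sup_{\omega\in J}\|Y(\omega)\|_{\mathrm F}\le\sqrt2\max_{1\le j\le4m}\|Y(\omega_j)\|_{\mathrm F}\tag{B.3}$$
for every matrix polynomial $Y$ of degree at most $2m$.

A good fit at the nodes says nothing about a general function between them. Here it does, because $\Pi$ solves the equations $\Pi^2=\Pi$ and $[S,\Pi]=0$, whose coefficients are smooth.

**Lemma B.2.** Suppose that $\eta\le\delta/30$ and that Algorithm 1 accepts $J=[a-r,a+r]$, where $r\le\sigma/16$. Then $D(\widehat\Pi,\Pi)\le27\eta/\delta$ on $J$.

*Proof.* At each node, $Z=P-\Pi$ satisfies $\|Z\|_{\mathrm F}\le3\eta$. By (B.3), $\|P\|_{\mathrm F}\le2\sqrt q$ on $J$. Let $S_m$ be the Taylor polynomial of $S$ of degree $m$ at $a$. Cauchy's estimates give $\|S-S_m\|_2\le\Lambda2^{-m}$ on $J$, and therefore $\|[S-S_m,P]\|_{\mathrm F}\le\eta$ on $J$.

Since $0\preceq S\preceq I$, we have $\|[S,Y]\|_{\mathrm F}\le\|Y\|_{\mathrm F}$ for every matrix $Y$. At the nodes this gives $\|[S_m,P]\|_{\mathrm F}\le4\eta$. At the nodes we also have
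$$\|P^2-P\|_{\mathrm F}=\|\Pi Z+Z\Pi-Z+Z^2\|_{\mathrm F}\le3\eta+9\eta^2\le4\eta.$$
Both $[S_m,P]$ and $P^2-P$ have degree at most $2m$. By (B.3), on all of $J$,
$$\|P^2-P\|_{\mathrm F}\le6\eta,\qquad\|[S,P]\|_{\mathrm F}\le7\eta.$$

Since $6\eta<1/4$, no eigenvalue of $P$ equals $1/2$. The projector $Q$ onto the eigenvectors of $P$ with eigenvalues above $1/2$ is thus continuous on $J$. The inequality $\operatorname{dist}(x,\{0,1\})\le2|x^2-x|$ gives $\|P-Q\|_{\mathrm F}\le12\eta$. At the nodes $D(Q,\Pi)\le15\eta<1$, so $Q$ has rank $q$ throughout $J$ and equals $\widehat\Pi$. Moreover $\|[S,Q]\|_{\mathrm F}\le19\eta$.

In an eigenbasis of $S$, the entries of $[S,Q]$ are $(\lambda_j-\lambda_k)Q_{jk}$. The eigengap therefore gives $\|[\Pi,Q]\|_{\mathrm F}\le19\eta/\delta$. In terms of the principal angles $\vartheta_j$ between the two ranges,
$$D(Q,\Pi)^2=2\sum_j\sin^2\vartheta_j,\qquad\|[\Pi,Q]\|_{\mathrm F}^2=2\sum_j\sin^2\vartheta_j\cos^2\vartheta_j.$$
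If $D(Q,\Pi)\le1$, then every $\cos^2\vartheta_j\ge1/2$, and hence $D(Q,\Pi)\le19\sqrt2\,\eta/\delta\le27\eta/\delta$.

The continuous function $D(Q,\Pi)$ thus takes no value in the nonempty interval $(27\eta/\delta,1]$. It lies below this interval at the nodes, so it does so on all of $J$. □

### B.3 Proof for Theorem 4.1

Every interval $[a-r,a+r]$ that is examined has $16r\le\sigma$. We claim that it is accepted if
$$16r\,\mu([a-16r,a+16r])\le\delta/4.\tag{B.4}$$
Indeed, Lemma B.1 then bounds $\Pi$ by $6q$ on the disc of radius $2r$ about $a$. Its Taylor polynomial $\Pi_m$ of degree $m$ satisfies $\|\Pi_m-\Pi\|_{\mathrm F}\le6q2^{-m}\le\eta$ on the interval. Hence $\Pi_m$ fits the snapshots within $2\eta$.

For part (i), consider the partition of $[0,1]$ into $1/(2r)$ intervals of half-length $r$. The enlarged intervals in (B.4) cover almost every point of the circle 16 times. By (B.1), their masses sum to $32q\Lambda$. An interval that is split has enlarged mass greater than $\delta/(64r)$. The number of splits at this level is therefore at most
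$$\min\Big\{\frac1{2r},\ \frac{2048\,q\Lambda r}{\delta}\Big\}.$$
The successive values of $r$ decrease by a factor of two, so these bounds sum to at most $C\sqrt{q/\delta}$. The algorithm examines $n_0$ intervals plus two for each split, and requests $4m$ snapshots on each. This proves the bound on the number of frequencies. Lemma B.2 gives the error bound.

For part (ii), the initial intervals have $16r\le\delta/(8q\Lambda)$. By (B.1) they all satisfy (B.4), so none is split. At the nodes $\|P-\Pi_m\|_{\mathrm F}\le4\eta$. By (B.3), $\|P-\Pi\|_{\mathrm F}\le7\eta$ on the interval. Since $\widehat\Pi$ is the rank $q$ projector nearest to $P$ in Frobenius norm, $D(\widehat\Pi,\Pi)\le14\eta$. □

### B.4 Proof for Corollary 4.2

For the upper bounds, apply Theorem 4.1(ii) with $\eta=\varepsilon/30$ and Theorem 4.1(i) with $\eta=\delta\varepsilon/30$. In the second case $\log(1/(\delta\varepsilon))\le2\log(1/\varepsilon)$. By (2.2), both outputs also satisfy $\mathcal E\le\varepsilon$.

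For the lower bounds, suppose that $N$ is at most a sufficiently small multiple of the stated order. The condition on $s^*$ in Theorem 3.1 then holds, and the exponential factor there exceeds $\varepsilon^{1/4}$. The worst-case uniform error thus exceeds $\varepsilon^{1/4}/3>\varepsilon$. If $\varepsilon\le\delta^4$, the worst-case excess compression error exceeds $\delta^3\varepsilon^{1/4}\ge\varepsilon$. □
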